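\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calI}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SKL}{\mathrm{KL}_{\mathrm s}}
\newcommand{\CP}{C_{\mathrm P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Annealing without Detours:\\ Sharp Dimension-Free Bounds on Wasserstein Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
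\maketitle

\begin{abstract}
Geometric annealing can travel much farther in Wasserstein space than its endpoints require. Chen and Liu bounded the squared length of componentwise annealing by Poincar\'e constants times symmetrized Kullback--Leibler divergences. Their bound can diverge with the dimension while the length tends to zero, even for well-conditioned log-concave components. We show that, for log-densities with bounded Hessians, the divergence can be replaced by the Wasserstein distance itself. Let $\kappa$ be the product of the Hessian bound and the uniform Poincar\'e constant. In every dimension, the length of an annealing path is at most $100\kappa$ times the distance between its endpoints, and at most $100\sqrt\kappa$ times this distance if the endpoints are log-concave. Both powers of $\kappa$ are optimal. The estimates hold for the square root of the action as well. They yield bounds for componentwise annealing of multimodal targets and two-sided estimates of the loss accumulated when a velocity field is learned by gradient flow.
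\end{abstract}

\section{Introduction}

Many samplers reach a difficult target $p$ from a simple reference $b$ through the geometric annealing path $p_\beta\propto b^{1-\beta}p^\beta$ \citep{neal2001}. The path is attractive because its unnormalized densities and scores are explicit. Its definition, however, takes no account of how far probability has to move. This matters for methods that learn a velocity field along the path \citep{mate2023,chemseddine2025}, and for annealed Langevin methods, whose error is controlled by the Wasserstein action \citep{guo2025}.

Several results show that the required transport can be excessive. \citet{chemseddine2025} analyze an example in which the velocity becomes very large near the end of the path. \citet{chehab2025} show that the intermediate distributions can satisfy much worse functional inequalities than the endpoints. \citet{chenliu2026} give a Gaussian mixture for which the length is exponential in the dimension $d$, although the endpoints are at distance $O(\sqrt d)$. To avoid such detours, they split the target into components and anneal each one with its weight held fixed.

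General upper bounds rest on a comparison with Fisher--Rao geometry. Under a Poincar\'e inequality, the Wasserstein action is at most the Poincar\'e constant times the Fisher--Rao action \citep{chemseddine2025,guo2025}. \citet{he2026} develop versions for discrete spaces and weak Poincar\'e inequalities. For geometric annealing, the Fisher--Rao action is the symmetrized Kullback--Leibler (KL) divergence between the endpoints. This gives the length theorem of \citet[Section~3.2]{chenliu2026}, which is the result closest to ours. That theorem does not rule out a detour, because two distributions can be close in Wasserstein distance and have a large divergence. Nonasymptotic comparisons between $W_2$ and its linearization are available under bounds on the densities \citep{peyre2018}, but such bounds typically deteriorate exponentially with $d$.

We compare the length of the annealing path directly with that of the shortest path. The one hypothesis we add is a Lipschitz score at each endpoint, and we show that it cannot be dropped. Our contributions are the following.
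\begin{itemize}
\item \textbf{A bound in terms of the endpoint distance.}
With $\kappa$ the product of the Lipschitz and Poincar\'e constants, the length $\calL(p)$ satisfies
\[
W_2(b,p)\le \calL(p)\le 100\,\kappa\,W_2(b,p).
\]
For log-concave endpoints, $\kappa$ improves to $\sqrt\kappa$. For bounded $\kappa$, this determines the length up to a constant factor in every dimension.

\item \textbf{Matching lower bounds.}
Two planar Gaussians attain the order $\sqrt\kappa$. A high-dimensional example with a Gaussian reference attains the order $\kappa$, so log-concavity changes the worst-case exponent.

\item \textbf{Consequences for multimodal targets and optimization.}
For a class of mixtures, the limiting bound under growing separation involves only the individual modes. For velocity learning, we complement the lower bound of \citet{chenliu2026} on accumulated loss with an upper bound on its centered part, of the same order in $W_2(b,p)$.
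\end{itemize}

The proof uses the F\"ollmer process and the martingale property of its drift \citep{follmer1985,lehec2013}. We condition on a Gaussian observation whose variance is a small multiple of the inverse Lipschitz constant, as in the proximal sampler \citep{lee2021}. Coupling different targets through one Brownian motion is studied by \citet{alberts2025}, and the dissipation of $W_2$ along diffusions by \citet{bolley2012}. One auxiliary estimate, Lemma~\ref{lem:endpoint}, is related to the work of \citet{chewi2026}, who prove $W_2$-stability of the deterministic heat-flow map up to a logarithmic factor.

Section~\ref{sec:setup} fixes notation and examines the divergence bound. Section~\ref{sec:main} presents the main theorem, its optimality, and its application to separated modes. Section~\ref{sec:opt} treats velocity optimization, and Section~\ref{sec:discussion} discusses limitations. Appendix~\ref{app:proofs} contains all proofs.

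\section{Annealing paths and the divergence bound}
\label{sec:setup}

\subsection{Length and action}

Let $(\rho_\beta)_{\beta\in[0,1]}$ be an absolutely continuous curve in the Wasserstein space $(\mathcal P_2(\R^d),W_2)$. Its speed $|\dot\rho|(\beta)$ is the smallest $L^2(\rho_\beta)$ norm of a field $v_\beta$ solving $\partial_\beta\rho_\beta+\nabla\cdot(\rho_\beta v_\beta)=0$ \citep[Theorem~8.3.1]{ags2005}. Its length and action are
\[
\calL(\rho)=\int_0^1|\dot\rho|(\beta)\,\rd\beta,
\qquad
\calA(\rho)=\int_0^1|\dot\rho|^2(\beta)\,\rd\beta .
\]
They satisfy $W_2^2(\rho_0,\rho_1)\le\calL(\rho)^2\le\calA(\rho)$. We identify distributions with their densities and write $\SKL(\mu,\nu)=\KL(\mu\Vert\nu)+\KL(\nu\Vert\mu)$.

\subsection{Componentwise annealing}

We recall the construction of \citet{chenliu2026}. The target $p$ and the components of the reference $b=\sum_{j=1}^Ja_jb_j$ are positive $C^1$ densities in $\mathcal P_2(\R^d)$, and the weights $a_j$ are positive. With $h=\log(p/b)$, set
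\[
p^j_\beta\propto b_je^{\beta h},
\qquad p_j=p^j_1,
\qquad \bar p_\beta=\sum_{j=1}^Ja_jp^j_\beta .
\]
Then $p$ is a mixture of the $p_j$, and $p^j$ is the geometric path from $b_j$ to $p_j$. Ordinary geometric annealing is the case $J=1$.

\begin{assumption}[Uniform Poincar\'e inequality]
\label{ass:poincare}
For every $j$, every $\beta\in[0,1]$ and every smooth $\varphi$,
\[
\Var_{p^j_\beta}(\varphi)\le C_{\mathrm P,j}\,\E_{p^j_\beta}|\nabla\varphi|^2 .
\]
\end{assumption}

Under this assumption, \citet{chenliu2026} prove
\begin{equation}
\label{eq:old}
\calL(\bar p)^2\le\sum_{j=1}^Ja_j\,C_{\mathrm P,j}\,\SKL(b_j,p_j).
\end{equation}
Small oscillations of $h$ contribute to the divergence but need little transport. In high dimensions, the two effects can be far apart.

\begin{proposition}[Large divergence at small distance]
\label{prop:gap}
Let $d\ge32$ and $b=\mathcal N(0,I_d)$. There is a density $p$ with $\frac12I_d\preceq-\nabla^2\log p\preceq\frac32I_d$ such that
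\[
\SKL(b,p)\ge\tfrac1{16}\,d^{1/5},
\qquad
W_2^2(b,p)\le\tfrac94\,d^{-1/5}.
\]
\end{proposition}

See Appendix~\ref{prf:gap} for the construction. For this pair the right side of~\eqref{eq:old} diverges with $d$, while the bound in the next section tends to zero.

\section{Length in terms of the endpoint distance}
\label{sec:main}

\subsection{A dimension-free upper bound}

To replace the divergence by a transport distance, we use the smoothness condition customary in the analysis of gradient-based samplers.

\begin{assumption}[Bounded Hessians]
\label{ass:smooth}
For every $j$, the functions $\log b_j$ and $\log p_j$ are $C^2$, and their Hessians have operator norm at most $L_j$ everywhere.
\end{assumption}

Define the condition number $\kappa_j=L_jC_{\mathrm P,j}$. It is invariant under dilations and is at least one. If both endpoints are $\alpha_j$-strongly log-concave, then Assumption~\ref{ass:poincare} is automatic and one may take $\kappa_j=L_j/\alpha_j$.

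\begin{theorem}[Length and action of regular annealing paths]
\label{thm:main}
Suppose Assumptions~\ref{ass:poincare} and~\ref{ass:smooth} hold. Put $m_j=1$ if $b_j$ and $p_j$ are both log-concave, and $m_j=2$ otherwise. Then every component path is absolutely continuous and
\begin{equation}
\label{eq:main-component}
W_2^2(b_j,p_j)\le\calL(p^j)^2\le\calA(p^j)\le10^4\,\kappa_j^{m_j}\,W_2^2(b_j,p_j).
\end{equation}
Consequently,
\begin{equation}
\label{eq:main}
\calL(\bar p)^2\le\calA(\bar p)\le10^4\sum_{j=1}^Ja_j\,\kappa_j^{m_j}\,W_2^2(b_j,p_j).
\end{equation}
\end{theorem}

Appendix~\ref{prf:main} contains the proof. We outline it for one component with $L=1$. Draw $X\sim p_\beta$ and let $Y$ be $X$ plus Gaussian noise of small fixed variance. The Fisher--Rao action splits as
\begin{equation}
\label{eq:split}
\SKL(b,p)=\int_0^1\Var\bigl(\E[h(X)\mid Y]\bigr)\,\rd\beta+\int_0^1\E\Var\bigl(h(X)\mid Y\bigr)\,\rd\beta .
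\end{equation}
The bound~\eqref{eq:old} multiplies both terms by $\CP$. We apply the Poincar\'e inequality to the first term only, and move the conditional laws by an explicit coupling. The main task is to bound the first term. The other two quantities in~\eqref{eq:split} can be arbitrarily large compared with $W_2^2(b,p)$. We show that they are governed by one convex quadratic form on Wiener space, and convexity makes their large parts cancel.

Both~\eqref{eq:old} and~\eqref{eq:main} are sums of bounds on $\calA(p^j)$, so the smaller one may be used for each component.

\subsection{Optimality of the exponents}

Neither power of the condition number can be lowered, even for the length and for a Gaussian reference.

\begin{theorem}[Matching lower bounds]
\label{thm:sharp}
Let $J=1$ and $\kappa\ge36$. Each of the following holds for some pair $b\ne p$ that satisfies Assumptions~\ref{ass:poincare} and~\ref{ass:smooth} with $L\CP=\kappa$.
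\begin{enumerate}
\item[(a)] Both $b$ and $p$ are Gaussian on $\R^2$, and $\calL(p)\ge\frac1{12}\sqrt\kappa\,W_2(b,p)$.
\item[(b)] The reference $b$ is Gaussian, in a dimension depending on $\kappa$, and $\calL(p)\ge\frac1{2400}\,\kappa\,W_2(b,p)$.
\end{enumerate}
\end{theorem}

The examples are constructed in Appendix~\ref{prf:sharp}. Thus the largest ratio of length to distance is of order $\sqrt\kappa$ for log-concave endpoints and of order $\kappa$ in general. The pair in (a) can be dilated so that $W_2(b,p)=1$ and $\CP\le1$. Hence Assumption~\ref{ass:poincare} alone permits no bound on the length in terms of $\CP$ and $W_2(b,p)$.

\subsection{Well-separated modes}

For a multimodal target, the Hessian of $\log p_j$ can be large between the modes, where $p^j_\beta$ has little mass. The next lemma lets us apply Theorem~\ref{thm:main} to a regular approximation and use the Fisher--Rao estimate only for the remainder.

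\begin{lemma}[Comparison of paths]
\label{lem:comparison}
Let $(\rho_\beta)$ be a geometric path with uniform Poincar\'e constant $\CP$. Let $(\tilde\rho_\beta)$ be a geometric path of finite action with minimal velocity $\tilde v_\beta$. Then
\[
\calA(\rho)^{1/2}\le
\Bigl(\int_0^1\!\!\int|\tilde v_\beta|^2\frac{\tilde\rho_\beta^2}{\rho_\beta}\,\rd x\,\rd\beta\Bigr)^{1/2}
+\Bigl(\CP\int_0^1\!\!\int\frac{(\partial_\beta\rho_\beta-\partial_\beta\tilde\rho_\beta)^2}{\rho_\beta}\,\rd x\,\rd\beta\Bigr)^{1/2}.
\]
\end{lemma}

No Hessian bound is imposed on $\rho$, and a constant path $\tilde\rho$ recovers~\eqref{eq:old}. Taking $\tilde\rho$ to be the path of an isolated mode gives the following result.

\begin{corollary}[Large separation]
\label{cor:separated}
Let the pairs $(b_j^\circ,p_j^\circ)$ and their geometric paths satisfy Assumptions~\ref{ass:poincare} and~\ref{ass:smooth}, with $\kappa_j$ and $m_j$ as in Theorem~\ref{thm:main}. Suppose each $\log(p_j^\circ/b_j^\circ)$ is bounded. For fixed positive probability vectors $a$ and $\omega$, let
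\[
b=\sum_ja_j\,b_j^\circ(\cdot-z_j),
\qquad
p=\sum_j\omega_j\,p_j^\circ(\cdot-z_j).
\]
Then, as $\min_{j\ne k}|z_j-z_k|\to\infty$,
\[
\limsup\calA(\bar p)\le10^4\sum_{j=1}^Ja_j\,\kappa_j^{m_j}\,W_2^2(b_j^\circ,p_j^\circ).
\]
\end{corollary}

Both statements are proved in Appendix~\ref{prf:separated}. The limiting bound does not involve the dimension, the target weights, or the size of the log-density ratios.

\section{Consequences for velocity optimization}
\label{sec:opt}

Component velocities are trained separately, so we take $J=1$. \citet[Section~4]{chenliu2026} study the residual loss
\[
\calF(v,c)=\frac12\int_0^1\E_{p_\beta}[R_\beta^2]\,\rd\beta,
\qquad
R_\beta=h-c_\beta+p_\beta^{-1}\nabla\cdot(p_\beta v_\beta).
\]
Its population gradient flow is $\partial_\tau v_{\tau,\beta}=\nabla R_\beta$ and $\partial_\tau c_{\tau,\beta}=\E_{p_\beta}R_\beta$, started from zero. They show that the accumulated loss is at least $\calL(p)^2/4$.

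The mean of the residual does not involve $v$ and decays as $e^{-\tau}$. The quality of the velocity is therefore measured by the centered loss
\[
\calF^\circ(v)=\min_c\calF(v,c)=\frac12\int_0^1\Var_{p_\beta}(R_\beta)\,\rd\beta .
\]

\begin{corollary}[Loss in terms of the endpoint distance]
\label{cor:loss}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac14W_2^2(b,p)\le\int_0^\infty\calF^\circ(v_\tau)\,\rd\tau\le2500\,\kappa^m\,W_2^2(b,p),
\]
and for every $\tau>0$,
\[
\calF^\circ(v_\tau)\le2000\,\kappa^m\,W_2^2(b,p)\,\frac{e^{-\tau/\CP}}{\tau}.
\]
\end{corollary}

See Appendix~\ref{prf:loss} for the proof. A Polyak--\L{}ojasiewicz argument gives exponential decay from the initial value $\calF^\circ(0)=\SKL(b,p)/2$. Corollary~\ref{cor:loss} is independent of that value. For the pair in Proposition~\ref{prop:gap}, the initial loss diverges with $d$, yet the centered loss at any fixed positive time tends to zero.

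\section{Discussion}
\label{sec:discussion}

Under a uniform Poincar\'e inequality and a Hessian bound, geometric annealing is within a dimension-free factor of the shortest path, and we have identified the order of this factor. The numerical constants have not been optimized. When $\kappa$ is very large, the divergence bound can still be the smaller of the two.

Two questions remain open. Corollary~\ref{cor:separated} is asymptotic, and a version of Theorem~\ref{thm:main} under an averaged Hessian bound would be more useful for overlapping modes. Corollary~\ref{cor:loss} concerns the population flow, which removes fine oscillations of the residual quickly. Whether a parametrized velocity field does the same depends on the parametrization.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Standard facts}

Let $\gamma_r$ be the density of $\mathcal N(0,rI_d)$. We use the following known results for measures in $\mathcal P_2(\R^d)$.
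\begin{enumerate}
\item[(F1)] Let $(\rho_\beta)$ be weakly continuous and let $n\in L^2(0,1)$. Suppose that, for all $\varphi\in C_c^\infty$, the map $\beta\mapsto\E_{\rho_\beta}\varphi$ is $C^1$ with $|\partial_\beta\E_{\rho_\beta}\varphi|\le n(\beta)\|\nabla\varphi\|_{L^2(\rho_\beta)}$. Then $\rho$ is absolutely continuous and $|\dot\rho|\le n$ almost everywhere, with equality for the smallest such $n$. This is the Riesz representation theorem combined with \citet[Theorem~8.3.1]{ags2005}.

\item[(F2)] Let $\mu=e^{-U}$, where $U$ has a bounded Hessian, and let $(\xi,\zeta)$ be an optimal coupling of $\mu$ and $\nu$. Then
\[
\KL(\nu\Vert\mu)\ge\E\bigl[U(\zeta)-U(\xi)-\nabla U(\xi)\cdot(\zeta-\xi)\bigr].
\]
This is the above-tangent form of the displacement convexity of entropy, and it does not require $U$ to be convex (\citealp{cordero2002}; \citealp[Sections~10.1.1 and~10.4]{ags2005}).

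\item[(F3)] Let $\mu_r$ and $\nu_r$ solve continuity equations with locally Lipschitz, square-integrable velocities $v_r$ and $v_r'$. Then $W_2^2(\mu_r,\nu_r)$ is absolutely continuous. For almost every $r$ its derivative is $2\E[(\xi-\zeta)\cdot(v_r(\xi)-v_r'(\zeta))]$, where $(\xi,\zeta)$ is an optimal coupling \citep[Theorem~23.9]{villani2009}.

\item[(F4)] Convolution with $\gamma_r$ does not increase $W_2$, and it increases a Poincar\'e constant by at most $r$. Moreover, $\KL(\mu*\gamma_r\Vert\nu*\gamma_r)\le W_2^2(\mu,\nu)/(2r)$. These follow from coupling, tensorization of variance, and joint convexity of $\KL$, respectively.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf:main}

By (F1) and Cauchy--Schwarz, $|\dot{\bar p}|^2\le\sum_ja_j|\dot p^j|^2$, as in \citet{chenliu2026}. It therefore suffices to prove the last inequality in~\eqref{eq:main-component}.

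Drop the index $j$. Write $p_0,p_1$ for the endpoints, $h=\log(p_1/p_0)$, and $W=W_2(p_0,p_1)$. After a dilation, $L=1$ and $\CP=\kappa$. The potentials $V_\beta=-\log p_\beta$ satisfy
\[
\nabla V_\beta=\nabla V_0-\beta\nabla h,
\qquad \|\nabla^2V_\beta\|_{\rm op}\le1,
\qquad \|\nabla^2h\|_{\rm op}\le2 .
\]
The Cram\'er--Rao inequality gives $\Var_{p_0}(x_1)\ge1$, so $\kappa\ge1$. The Poincar\'e inequality gives moments of all orders. Also, $h$ grows at most quadratically, and $p_\beta$ is bounded by a fixed multiple of $p_0+p_1$. This justifies differentiating $p_\beta$-expectations below.

Fix $t=1/20$ and define
\[
q_\beta=p_\beta*\gamma_t,
\qquad
\pi_{\beta,y}(x)=\frac{p_\beta(x)\gamma_t(y-x)}{q_\beta(y)},
\qquad
g_\beta(y)=\E_{\pi_{\beta,y}}h .
\]
Put $f_\beta=\Var_{q_\beta}(g_\beta)$ and $\calI=\int_0^1f_\beta\,\rd\beta$, which is finite. Since $\partial_\beta\log q_\beta=g_\beta-\E_{q_\beta}g_\beta$, facts (F1) and (F4) give $|\dot q|^2(\beta)\le(\kappa+t)f_\beta$. Hence
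\begin{equation}
\label{eq:qlength}
W_2(q_0,q_\beta)\le\sqrt{2\kappa\calI},\qquad\beta\in[0,1].
\end{equation}

\paragraph{The F\"ollmer representation.}
Let $Y_0\sim q_0$, let $B$ be an independent Brownian motion, and let $\calG_s$ be generated by $Y_0$ and $(B_r)_{r\le s}$. For random vectors, $\langle\xi,\zeta\rangle=\E[\xi\cdot\zeta]$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Define
\[
K\xi=\int_0^t\E[\xi\mid\calG_s]\,\rd s .
\]
As an integral of orthogonal projections, $K$ is self-adjoint with $0\preceq K\preceq t$. In particular, $\|K\xi\|^2\le t\langle\xi,K\xi\rangle$.

For $0<r\le t$, let $U_{\beta,r}=-\log(p_\beta*\gamma_r)$, and let $U_{\beta,0}=V_\beta$. We have $\nabla^2U_{\beta,r}(y)=r^{-1}I_d-r^{-2}\Sigma$, where $\Sigma$ is the covariance of the law proportional to $p_\beta(x)\gamma_r(y-x)$. The Cram\'er--Rao and Brascamp--Lieb inequalities place the eigenvalues of $\Sigma$ in $[r/(1+r),r/(1-r)]$. Therefore
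\begin{equation}
\label{eq:hessU}
-2I_d\preceq\nabla^2U_{\beta,r}\preceq I_d .
\end{equation}
Both $U_{\beta,r}$ and its gradient are continuous up to $r=0$.

Call $Y$ a \emph{starting point} if it is square-integrable and $\calG_0$-measurable. By~\eqref{eq:hessU}, the equation
\[
Z_s=Y+B_s+\int_0^su_\sigma\,\rd\sigma,
\qquad u_s=-\nabla U_{\beta,t-s}(Z_s),
\]
has a unique strong solution on $[0,t]$. It is the Doob transform of Brownian motion by $p_\beta$. Thus $X_\beta(Y):=Z_t$ has conditional law $\pi_{\beta,Y}$ given $\calG_0$, and $Z_s\sim p_\beta*\gamma_{t-s}$ whenever $Y\sim q_\beta$.

Since $\partial_rU=\frac12\Delta U-\frac12|\nabla U|^2$, It\^o's formula gives
\[
\rd u_s=-\nabla^2U_{\beta,t-s}(Z_s)\,\rd B_s,
\qquad
\rd\{U_{\beta,t-s}(Z_s)\}=-\tfrac12|u_s|^2\,\rd s-u_s\cdot\rd B_s .
\]
So $u$ is a square-integrable martingale, and
\begin{equation}
\label{eq:value}
\E U_{\beta,t}(Y)=\E U_{\beta,t-s}(Z_s)+\frac12\int_0^s\|u_\sigma\|^2\,\rd\sigma .
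\end{equation}
Write $\eta_\beta(Y)=\nabla V_\beta(X_\beta(Y))$. Then $u_s=-\E[\eta_\beta(Y)\mid\calG_s]$, and we obtain the fixed-point equation
\begin{equation}
\label{eq:fixed}
X_\beta(Y)=Y+B_t-K\eta_\beta(Y).
\end{equation}
The operator $K$ depends on neither $\beta$ nor $Y$. Finally, set
\[
F(Y)=\nabla h(X_0(Y)),\qquad
N(Y)=\|KF(Y)\|,\qquad
Q(Y)=\langle F(Y),KF(Y)\rangle,
\]
and let $S_\beta(Y)=\E[\Var_{\pi_{\beta,Y}}(h)]$.

\begin{lemma}[Conditional paths]
\label{lem:local}
For all starting points $Y,Y'$, all $\beta\in[0,1]$ and all $\varphi\in C_c^\infty$,
\begin{gather}
\|F(Y)-F(Y')\|\le3\|Y-Y'\|,\label{eq:Flip}\\
\frac{\beta N(Y)}{1+t}\le\|X_\beta(Y)-X_0(Y)\|\le\frac{\beta N(Y)}{1-t},\label{eq:displace}\\
\bigl|\E\Cov_{\pi_{\beta,Y}}(\varphi,h)\bigr|\le1.3\,N(Y)\,\|\nabla\varphi(X_\beta(Y))\|,\label{eq:cov}\\
|S_\beta(Y)-Q(Y)|\le7N(Y)^2.\label{eq:SQ}
\end{gather}
\end{lemma}

\begin{proof}
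Equation~\eqref{eq:fixed} gives $(1-t)\|X_0(Y)-X_0(Y')\|\le\|Y-Y'\|$. Since $\nabla h$ is $2$-Lipschitz, \eqref{eq:Flip} follows.

Now suppress $Y$ and put $F_\beta=\nabla h(X_\beta)$. Subtracting two copies of~\eqref{eq:fixed} yields
\begin{equation}
\label{eq:increment}
(\mathrm{Id}+KH_{\beta,\beta'})(X_{\beta'}-X_\beta)=(\beta'-\beta)KF_\beta,
\end{equation}
where $H_{\beta,\beta'}$ is multiplication by the random matrix $\int_0^1\nabla^2V_{\beta'}(X_\beta+\theta(X_{\beta'}-X_\beta))\,\rd\theta$. The operator $KH_{\beta,\beta'}$ has norm at most $t$. Taking the base point to be $0$ proves~\eqref{eq:displace}.

Equation~\eqref{eq:increment} also shows that $X_{\beta'}\to X_\beta$ in $L^2$ as $\beta'\to\beta$. By dominated convergence, $H_{\beta,\beta'}$ converges strongly to $H=\nabla^2V_\beta(X_\beta)$. The inverses of $\mathrm{Id}+KH_{\beta,\beta'}$ then converge strongly, by their Neumann series. So $X_\beta$ is differentiable in $L^2$, and
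\[
\dot X_\beta=KF_\beta-KH\dot X_\beta .
\]
From~\eqref{eq:displace} and $t=1/20$ we get, in turn,
\[
\|F_\beta-F\|\le2.2N,\qquad\|KF_\beta\|\le1.2N,\qquad\|\dot X_\beta\|\le1.3N .
\]

Let $\varphi$ have a Lipschitz gradient, and differentiate the identity $\E[\varphi(X_\beta)\mid\calG_0]=\E_{\pi_{\beta,Y}}\varphi$ in $\beta$. The difference quotients converge in $L^1$ on the left and pointwise on the right, so the limits agree. Taking expectations,
\[
\E\Cov_{\pi_{\beta,Y}}(\varphi,h)=\langle\nabla\varphi(X_\beta),\dot X_\beta\rangle .
\]
This proves~\eqref{eq:cov}. With $\varphi=h$, self-adjointness of $K$ gives
\[
S_\beta-Q=\langle F_\beta-F,\,KF_\beta+KF\rangle-\langle KF_\beta,H\dot X_\beta\rangle .
\]
The absolute value is at most $(2.2\cdot2.2+1.2\cdot1.3)N^2\le7N^2$.
\end{proof}

\begin{lemma}[Endpoint estimate]
\label{lem:endpoint}
We have $N(Y_0)\le3W$.
\end{lemma}

\begin{proof}
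Let $k(r)=\KL(p_0*\gamma_r\Vert p_1*\gamma_r)$ and $w(r)=W_2^2(p_0*\gamma_r,p_1*\gamma_r)$. We bound $\int_0^tk$ from both sides.

For the upper bound, let $(\xi,\zeta)$ be an optimal coupling of $p_0*\gamma_r$ and $p_1*\gamma_r$. Fact (F2) and the upper bound in~\eqref{eq:hessU} give, respectively,
\begin{align*}
\E[(\xi-\zeta)\cdot\nabla U_{0,r}(\xi)]&\le\E[U_{0,r}(\xi)-U_{1,r}(\zeta)],\\
-\E[(\xi-\zeta)\cdot\nabla U_{1,r}(\zeta)]&\le\E[U_{1,r}(\zeta)-U_{1,r}(\xi)]+w(r)/2 .
\end{align*}
The two heat flows have velocities $\frac12\nabla U_{0,r}$ and $\frac12\nabla U_{1,r}$. By (F3), the sum of the left sides is $w'(r)$, so $w'\le-k+w/2$ almost everywhere. Since $w\le w(0)=W^2$,
\begin{equation}
\label{eq:intk}
\int_0^tk(r)\,\rd r\le(1+t/2)W^2 .
\end{equation}

For the lower bound, let $(Z,u)$ and $(Z',u')$ be the processes for $\beta=0$ and $\beta=1$, both started at $Y_0$. Put $M=u-u'$ and $D_s=Z_s-Z_s'=\int_0^sM_\sigma\,\rd\sigma$. Since $u'$ and $M$ are martingales,
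\begin{equation}
\label{eq:mart}
\langle u_s',D_s\rangle=\int_0^s\langle u'_\sigma,M_\sigma\rangle\,\rd\sigma,
\qquad
\|D_s\|^2=2\int_0^s(s-\sigma)\|M_\sigma\|^2\,\rd\sigma .
\end{equation}
Now use $Z_s\sim p_0*\gamma_{t-s}$ and~\eqref{eq:value} for both processes, followed by the lower bound in~\eqref{eq:hessU} and by~\eqref{eq:mart}:
\begin{align*}
k(t-s)-k(t)
&=\E[U_{1,t-s}(Z_s)-U_{1,t-s}(Z_s')]+\frac12\int_0^s\bigl(\|u_\sigma\|^2-\|u_\sigma'\|^2\bigr)\rd\sigma\\
&\ge-\langle u_s',D_s\rangle-\|D_s\|^2+\frac12\int_0^s\bigl(\|u_\sigma\|^2-\|u_\sigma'\|^2\bigr)\rd\sigma\\
&=\frac12\int_0^s\|M_\sigma\|^2\,\rd\sigma-\|D_s\|^2 .
\end{align*}
By~\eqref{eq:mart}, $\|D_s\|\le\|D_t\|$, and integration over $s\in[0,t]$ gives
\[
\int_0^tk(r)\,\rd r\ge\Bigl(\frac14-t\Bigr)\|D_t\|^2=\frac15\|D_t\|^2 .
\]
Together with~\eqref{eq:intk}, this yields $\|D_t\|\le2.3W$. Since $D_t=X_0(Y_0)-X_1(Y_0)$, the lower bound in~\eqref{eq:displace} finishes the proof.
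\end{proof}

Let $Y_\beta$ be the image of $Y_0$ under the optimal transport map from $q_0$ to $q_\beta$. Define
\[
G_\beta=\|F(Y_\beta)-F(Y_0)\|,
\qquad
\Theta=300W^2+6W\int_0^1G_\beta\,\rd\beta .
\]
The function $G$ is continuous. Indeed, $Y_\beta$ is continuous in probability by stability of optimal maps \citep[Corollary~5.23]{villani2009}, and its second moment is continuous, so~\eqref{eq:Flip} applies. The two preceding lemmas give
\begin{equation}
\label{eq:GN}
G_\beta\le3W_2(q_0,q_\beta),
\qquad
N(Y_\beta)\le3W+tG_\beta .
\end{equation}
The next lemma is the central step. In its proof the quantity $Q(Y_0)$, which is not controlled by $W$, cancels.

\begin{lemma}[Cancellation]
\label{lem:cancel}
We have $\calI\le\Theta$, and for every $\beta\in[0,1]$,
\[
\SKL(q_0,q_\beta)\le\beta\Theta+3\beta^2WG_\beta .
\]
\end{lemma}

\begin{proof}
Write $Q_0=Q(Y_0)$ and $\delta=F(Y_\beta)-F(Y_0)$. Expanding the quadratic form and using Lemma~\ref{lem:endpoint},
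\[
|Q(Y_\beta)-Q_0-\langle\delta,K\delta\rangle|\le6WG_\beta,
\qquad
N(Y_\beta)^2\le18W^2+2t\langle\delta,K\delta\rangle .
\]
Insert these bounds in~\eqref{eq:SQ}. In the resulting lower bound, $\langle\delta,K\delta\rangle$ has coefficient $1-14t>0$ and can be dropped. Thus
\begin{equation}
\label{eq:Slower}
S_s(Y_\beta)\ge Q_0-6WG_\beta-126W^2,\qquad s,\beta\in[0,1].
\end{equation}
In the other direction, $S_s(Y_\beta)\le Q_0+6WG_\beta+126W^2+(1+14t)tG_\beta^2$. We have $G_0=0$, and $G_1\le3W$ by~\eqref{eq:GN} and (F4). Hence
\begin{equation}
\label{eq:Supper}
\max\{S_s(Y_0),S_s(Y_1)\}\le Q_0+145W^2,\qquad s\in[0,1].
\end{equation}

Any family $P_s\propto e^{sh}P_0$ satisfies
\[
\KL(P_0\Vert P_\beta)=\int_0^\beta(\beta-s)\Var_{P_s}(h)\,\rd s,
\qquad
\KL(P_\beta\Vert P_0)=\int_0^\beta s\Var_{P_s}(h)\,\rd s .
\]
Both $(p_s)$ and $(\pi_{s,y})$ are of this form. The chain rule gives $\KL(p_0\Vert p_\beta)=\KL(q_0\Vert q_\beta)+\E\,\KL(\pi_{0,Y_0}\Vert\pi_{\beta,Y_0})$, and likewise with $0$ and $\beta$ exchanged. Adding the two identities,
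\begin{equation}
\label{eq:chain}
\SKL(q_0,q_\beta)=\int_0^\beta\bigl\{\beta\Var_{p_s}(h)-(\beta-s)S_s(Y_0)-sS_s(Y_\beta)\bigr\}\,\rd s .
\end{equation}
Take $\beta=1$. Fact (F4) gives $\SKL(q_0,q_1)\le20W^2$, so~\eqref{eq:Supper} implies
\[
\int_0^1\Var_{p_s}(h)\,\rd s\le Q_0+165W^2 .
\]
The function $\Phi_s=\Var_{p_s}(h)-Q_0+6WG_s+126W^2$ therefore has integral at most $\Theta$. The law of total variance gives $\Var_{p_s}(h)=f_s+S_s(Y_s)$, so $\Phi_s\ge f_s\ge0$ by~\eqref{eq:Slower}. This proves $\calI\le\Theta$.

Finally, by~\eqref{eq:Slower}, the integrand in~\eqref{eq:chain} is at most $\beta\Phi_s+6sWG_\beta$. Since $\Phi\ge0$, its integral over $[0,\beta]$ is at most $\Theta$, and the second claim follows.
\end{proof}

\begin{lemma}[Log-concave endpoints]
\label{lem:convex}
If $V_0$ and $V_1$ are convex, then $G_\beta\le4\sqrt{\Theta/\beta}+39W$ for $0<\beta\le1$.
\end{lemma}

\begin{proof}
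Each $V_s$ is convex with $1$-Lipschitz gradient. Hence \citep[Theorem~2.1.5]{nesterov2004}
\[
V_s(x')-V_s(x)\ge\nabla V_s(x)\cdot(x'-x)+\tfrac12|\nabla V_s(x')-\nabla V_s(x)|^2 .
\]
For starting points $Y,Y'$, put $\eta=\eta_s(Y)$ and $\delta=\eta_s(Y')-\eta$. Equation~\eqref{eq:value} at the final time reads $\E U_{s,t}(Y)=\E V_s(X_s(Y))+\frac12\langle\eta,K\eta\rangle$. Using~\eqref{eq:fixed} and $\E[\eta\mid\calG_0]=\nabla U_{s,t}(Y)$, we obtain
\begin{align*}
\E[U_{s,t}(Y')-U_{s,t}(Y)]
&\ge\langle\eta,Y'-Y-K\delta\rangle+\tfrac12\|\delta\|^2+\langle\eta,K\delta\rangle+\tfrac12\langle\delta,K\delta\rangle\\
&\ge\langle\nabla U_{s,t}(Y),Y'-Y\rangle+\tfrac12\|\delta\|^2 .
\end{align*}
Apply this with $(s,Y,Y')=(0,Y_0,Y_\beta)$ and with $(s,Y,Y')=(\beta,Y_\beta,Y_0)$. The coupling $(Y_0,Y_\beta)$ is optimal, so (F2) gives
\begin{equation}
\label{eq:eta}
\|\eta_0(Y_\beta)-\eta_0(Y_0)\|^2\le2\KL(q_\beta\Vert q_0),
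\qquad
\|\eta_\beta(Y_\beta)-\eta_\beta(Y_0)\|^2\le2\KL(q_0\Vert q_\beta).
\end{equation}

Next, $\beta F(Y)=\eta_0(Y)-\nabla V_\beta(X_0(Y))$. By~\eqref{eq:displace}, this differs from $\eta_0(Y)-\eta_\beta(Y)$ by at most $2\beta N(Y)$ in norm. Use this for $Y=Y_0$ and $Y=Y_\beta$, together with~\eqref{eq:eta} and~\eqref{eq:GN}:
\[
\beta G_\beta\le2\sqrt{\SKL(q_0,q_\beta)}+2\beta(6W+tG_\beta).
\]
Lemma~\ref{lem:cancel} now gives
\[
0.9\,G_\beta\le2\sqrt{\Theta/\beta}+2\sqrt{3WG_\beta}+12W .
\]
The claim follows from $2\sqrt{3WG_\beta}\le0.4\,G_\beta+7.5\,W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\calI$. In general, \eqref{eq:qlength} and~\eqref{eq:GN} give $G_\beta\le3\sqrt{2\kappa\calI}$. Lemma~\ref{lem:cancel} then yields
\[
\calI\le300W^2+18W\sqrt{2\kappa\calI}\le300W^2+324\kappa W^2+\calI/2 ,
\]
so $\calI\le1248\,\kappa W^2$. For log-concave endpoints, integrating Lemma~\ref{lem:convex} gives $\Theta\le534W^2+48W\sqrt\Theta$. Hence $\sqrt\Theta\le58W$ and $\calI\le3400W^2$. In both cases,
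\begin{equation}
\label{eq:Ibound}
\calI\le3400\,\kappa^{m-1}W^2 .
\end{equation}

It remains to bound the speed. For $\varphi\in C_c^\infty$, the law of total covariance gives
\[
\partial_\beta\E_{p_\beta}\varphi=\Cov_{p_\beta}(\varphi,h)
=\E\Cov_{\pi_{\beta,Y_\beta}}(\varphi,h)+\Cov\bigl(\E_{\pi_{\beta,Y_\beta}}\varphi,\ g_\beta(Y_\beta)\bigr).
\]
Bound the first term by~\eqref{eq:cov}, noting that $X_\beta(Y_\beta)\sim p_\beta$. The second has absolute value at most $\{\Var_{p_\beta}(\varphi)f_\beta\}^{1/2}$. By Assumption~\ref{ass:poincare} and (F1), the path is absolutely continuous and
\[
|\dot p|(\beta)\le1.3\,N(Y_\beta)+\sqrt{\kappa f_\beta}.
\]
By~\eqref{eq:GN} and~\eqref{eq:qlength}, $N(Y_\beta)^2\le18W^2+36t^2\kappa\calI$. Squaring, integrating and using~\eqref{eq:Ibound}, we conclude that
\[
\calA(p)\le61W^2+2.4\,\kappa\calI\le10^4\kappa^mW^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
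\label{prf:gap}

We introduce a one-dimensional family that is used again in Appendix~\ref{prf:sharp}. Fix $0<\varepsilon\le1/2$ and let $\psi(x)=\sin(x/\varepsilon)$. For $|\theta|\le\varepsilon^2/2$, define
\[
\nu_0=\mathcal N(0,1),\qquad
\Lambda(\theta)=\log\E_{\nu_0}e^{\theta\psi},\qquad
\nu_\theta=e^{\theta\psi-\Lambda(\theta)}\nu_0 .
\]

\begin{lemma}
\label{lem:osc}
For $|\theta|\le\varepsilon^2/2$,
\[
\tfrac12\le(-\log\nu_\theta)''\le\tfrac32,\qquad
\tfrac14\le\Lambda''(\theta)\le1,\qquad
\Lambda'(0)=0,\qquad
W_2(\nu_0,\nu_\theta)\le3\varepsilon|\theta| .
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\theta\psi''|\le1/2$, and the third holds because $\psi$ is odd. Since $\nu_\theta\ge e^{-\varepsilon^2}\nu_0$,
\[
1\ge\Lambda''(\theta)=\Var_{\nu_\theta}(\psi)\ge e^{-\varepsilon^2}\,\frac{1-e^{-2/\varepsilon^2}}2\ge\frac14 .
\]
For the last claim, let $V=-\log\nu_\theta$ and $\varphi\in C_c^\infty(\R)$. Integration by parts gives
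\[
\Cov_{\nu_\theta}(\varphi,\psi)=\varepsilon\,\E_{\nu_\theta}\bigl[\cos(x/\varepsilon)\{\varphi'-(\varphi-\E_{\nu_\theta}\varphi)V'\}\bigr].
\]
The Poincar\'e constant of $\nu_\theta$ is at most $2$, and $\E_{\nu_\theta}(V')^2=\E_{\nu_\theta}V''\le3/2$. So the covariance is at most $(1+\sqrt3)\varepsilon\|\varphi'\|_{L^2(\nu_\theta)}$ in absolute value. By (F1), the curve $\theta\mapsto\nu_\theta$ has speed at most $3\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take $\varepsilon=d^{-1/5}$, $\theta=\varepsilon^2/2$ and $p=\nu_\theta^{\otimes d}$. Lemma~\ref{lem:osc} gives the Hessian bounds, as well as $\SKL(b,p)=d\theta\Lambda'(\theta)\ge d\varepsilon^4/16$ and $W_2^2(b,p)\le9d\varepsilon^6/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{prf:sharp}

\begin{proof}[Proof of (a)]
Let $\varepsilon=3/\sqrt\kappa$ and, for $a>0$, set
\[
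P_\pm=\begin{pmatrix}2\varepsilon^2&\pm\varepsilon\\ \pm\varepsilon&1\end{pmatrix},
\qquad
b=\mathcal N(0,P_-^{-1}),
\qquad
p=\mathcal N\bigl((0,a)^\top,P_+^{-1}\bigr).
\]
Both matrices have determinant $\varepsilon^2$ and trace at most $3$, so their eigenvalues lie in $[\varepsilon^2/3,3]$. The assumptions hold with $L=3$ and $\CP=3/\varepsilon^2$.

The midpoint $p_{1/2}$ has mean $(a/(4\varepsilon),a/2)^\top$, while both endpoint means have first coordinate zero. Hence $\calL(p)\ge a/(2\varepsilon)$. For large $a$ we have $a\le W_2(b,p)\le2a$, so the ratio of length to distance is at least $1/(4\varepsilon)=\sqrt\kappa/12$.
\end{proof}

\begin{proof}[Proof of (b)]
We let one coordinate control the amplitude of small oscillations in many others. Its marginal is the same at both endpoints but moves far at intermediate temperatures.

Let $\varepsilon=2/\sqrt\kappa$, take $n$ large, and put
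\[
\ell=\varepsilon\sqrt n,\qquad z_0=\frac{\pi\ell}4,\qquad\theta(z)=\frac{\varepsilon^2}2\sin(z/\ell).
\]
On $\R\times\R^n$, define
\[
b(z,x)\propto e^{-\varepsilon^2(z-z_0)^2}\prod_{i=1}^n\nu_0(x_i),
\qquad
p(z,x)\propto e^{-\varepsilon^2(z-z_0)^2}\prod_{i=1}^n\nu_{\theta(z)}(x_i).
\]
Coupling conditionally on $z$ and using Lemma~\ref{lem:osc} gives
\begin{equation}
\label{eq:exampleW}
W_2(b,p)\le\tfrac32\varepsilon^3\sqrt n=\tfrac32\varepsilon^2\ell .
\end{equation}

\emph{Hessian bound.} We have $|\theta'|\le\varepsilon/(2\sqrt n)$ and $|\theta''|\le1/(2n)$. By Lemma~\ref{lem:osc}, for $\beta\in[0,1]$,
\begin{equation}
\label{eq:Lambda}
n\,\bigl|\partial_z^2\Lambda(\beta\theta(z))\bigr|\le n\bigl(|\theta'|^2+|\theta\theta''|\bigr)\le\varepsilon^2/2 .
\end{equation}
In the Hessian of $-\log p$, the $xx$ block has norm at most $3/2$. The $zz$ entry is at most $2\varepsilon^2+1/2+\varepsilon^2/2\le3/2$ in absolute value. The mixed block has norm at most $\sqrt n\,|\theta'|/\varepsilon\le1/2$. Thus $L=2$ is admissible for $p$, and also for $b$.

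\emph{Poincar\'e inequality.} Under $p_\beta$, the conditional law of $x$ given $z$ is $\nu_{\beta\theta(z)}^{\otimes n}$, which has Poincar\'e constant at most $2$. The marginal of $z$ has potential
\[
A_\beta(z)=\varepsilon^2(z-z_0)^2+n\bigl\{\beta\Lambda(\theta(z))-\Lambda(\beta\theta(z))\bigr\},
\]
and $\varepsilon^2\le A_\beta''\le3\varepsilon^2$ by~\eqref{eq:Lambda}. We combine the two inequalities by the usual two-scale argument \citep{grunewald2009}. For $\varphi\in C_c^\infty$,
\[
\partial_z\E[\varphi\mid z]=\E[\partial_z\varphi\mid z]+\beta\theta'(z)\Cov\Bigl(\varphi,\sum_i\psi(x_i)\Bigm|z\Bigr).
\]
The square of the last term is at most $\frac{\varepsilon^2}{4n}\cdot n\cdot2\E[|\nabla_x\varphi|^2\mid z]$. Therefore
\[
\Var_{p_\beta}(\varphi)\le2\E|\nabla_x\varphi|^2+\varepsilon^{-2}\E\bigl(\partial_z\E[\varphi\mid z]\bigr)^2
\le3\E|\nabla_x\varphi|^2+2\varepsilon^{-2}\E|\partial_z\varphi|^2 .
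\]
So $\CP=2\varepsilon^{-2}$ is admissible, and $L\CP=\kappa$.

\emph{Length.} Since $\Lambda''\ge1/4$,
\[
A_{1/2}'(z_0)=\frac n2\,\theta'(z_0)\bigl\{\Lambda'(\theta(z_0))-\Lambda'(\theta(z_0)/2)\bigr\}
\ge\frac{n\,\theta(z_0)\theta'(z_0)}{16}=\frac{\varepsilon^2\ell}{128}.
\]
The function $A_{1/2}'$ is $3\varepsilon^2$-Lipschitz and has mean zero under $p_{1/2}$. It follows that $\E_{p_{1/2}}|z-z_0|\ge\ell/384$. On the other hand, $\E_b|z-z_0|\le1/\varepsilon$. For large $n$,
\[
\calL(p)\ge W_2(b,p_{1/2})\ge\frac\ell{384}-\frac1\varepsilon\ge\frac\ell{400}.
\]
By~\eqref{eq:exampleW}, the ratio of length to distance is at least $1/(600\varepsilon^2)=\kappa/2400$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:comparison} and Corollary~\ref{cor:separated}}
\label{prf:separated}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Both $\partial_\beta\rho_\beta$ and $\partial_\beta\tilde\rho_\beta$ integrate to zero. So, for $\varphi\in C_c^\infty$ and almost every $\beta\in(0,1)$,
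\[
\partial_\beta\E_{\rho_\beta}\varphi
=\int\nabla\varphi\cdot\tilde v_\beta\,\tilde\rho_\beta\,\rd x
+\int(\varphi-\E_{\rho_\beta}\varphi)(\partial_\beta\rho_\beta-\partial_\beta\tilde\rho_\beta)\,\rd x .
\]
Apply Cauchy--Schwarz in $L^2(\rho_\beta)$ to both terms and the Poincar\'e inequality to the second. Then use (F1) on compact subintervals of $(0,1)$, followed by the triangle inequality in $L^2(0,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separated}]
Fix $j$ and translate so that $z_j=0$. With $h_k^\circ=\log(p_k^\circ/b_k^\circ)$ and $r_k=a_kb_k^\circ(\cdot-z_k)/b$,
\[
e^h=\sum_kr_k\,\frac{\omega_k}{a_k}\,e^{h_k^\circ(\cdot-z_k)} .
\]
The $r_k$ sum to one, so $h$ is bounded uniformly in the locations.

By Jensen's inequality and the Hessian bound, the $b_k^\circ$-mass of the unit ball centered at $x$ is at least a constant times $b_k^\circ(x)$. Each $b_k^\circ$ therefore vanishes at infinity. As the separation grows, $r_j\to1$ and $h\to h_j^\circ+\log(\omega_j/a_j)$ pointwise.

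Let $\rho=p^j$, and let $\tilde\rho$ be the geometric path from $b_j^\circ$ to $p_j^\circ$. Then $\rho_\beta/\tilde\rho_\beta$ is uniformly bounded above and away from zero, and it tends to one pointwise. Likewise, $(\partial_\beta\rho_\beta-\partial_\beta\tilde\rho_\beta)/\tilde\rho_\beta$ is uniformly bounded and tends to zero. The bounds on the density ratio keep the Poincar\'e constants of $\rho_\beta$ bounded. Dominated convergence in Lemma~\ref{lem:comparison} gives $\limsup\calA(p^j)\le\calA(\tilde\rho)$. Apply Theorem~\ref{thm:main} to $\tilde\rho$ and sum with weights $a_j$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}
\label{prf:loss}

\begin{proof}
Let $\Delta_\beta=\Delta+\nabla\log p_\beta\cdot\nabla$, which is self-adjoint on $L^2(p_\beta)$. Along the gradient flow, $\partial_\tau R_\beta=\Delta_\beta R_\beta-\E_{p_\beta}R_\beta$. The centered residual is therefore $e^{\tau\Delta_\beta}(h-\E_{p_\beta}h)$.

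Let $\sigma_\beta$ be the spectral measure of $h-\E_{p_\beta}h$ for $-\Delta_\beta$. It is supported in $[1/\CP,\infty)$. The spectral theorem and (F1) give
\[
\calF^\circ(v_\tau)=\frac12\int_0^1\!\!\int e^{-2\lambda\tau}\,\sigma_\beta(\rd\lambda)\,\rd\beta,
\qquad
\calA(p)=\int_0^1\!\!\int\lambda^{-1}\,\sigma_\beta(\rd\lambda)\,\rd\beta .
\]
Hence $\int_0^\infty\calF^\circ(v_\tau)\,\rd\tau=\calA(p)/4$, which is the centered form of an identity in \citet{chenliu2026}. On the support of $\sigma_\beta$ we have $\lambda e^{-2\lambda\tau}\le e^{-\tau/\CP}/(e\tau)$, so $\calF^\circ(v_\tau)\le\calA(p)\,e^{-\tau/\CP}/(2e\tau)$. Both claims now follow from~\eqref{eq:main-component}.
\end{proof}

\end{document}
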